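\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{Secret Randomness and Private Memory in Dynamic Games among Teams with Delayed Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibria of dynamic games among teams rely on a correlation device that supplies each team with secret random bits. We ask how many of these bits an exact equilibrium needs. The games have finite alphabets, horizon $T$, public actions, and team states that are independent given the public history. Teammates share their states after a fixed delay. To every team strategy we attach a scalar process, its deficit. We show that the expected number of secret bits needed with $m$ bits of private memory is the expected upward variation of the deficit, truncated at $m$ and minimized over equivalent strategies. This holds up to $O(\log T)$ bits in each resource, without any stationarity, mixing or zero-sum assumption. For a team with time-invariant dynamics we derive a threshold, given by a constant $\kappa$ that does not involve the rewards. If $\kappa<0$, the team can implement its part of any equilibrium exactly with $O(1)$ secret bits in expectation, $O(\log T)$ bits of private memory, and no other randomness. If $\kappa>0$ and the members have no private coins, some zero-sum games require $\Omega(T)$ bits, even for approximate equilibria. When private coins are allowed, we find the threshold for i.i.d. states, and we show that a team whose states are publicly revealed pays Wyner's common information, up to $O(\sqrt T)$ bits.
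\end{abstract}

\section{INTRODUCTION}

Many engineered systems are operated by competing groups of agents. Examples are radio networks that contend for spectrum, rival vehicle fleets, and the attackers and defenders of a computer network. The members of a group have one objective, but they see different things and hear from each other only after a delay. Tang, Tavafoghi, Subramanian, Nayyar and Teneketzis \cite{tang} modeled such settings as dynamic games among teams. They proved that there are always equilibria in which each team keeps only a bounded summary of its private information.

That theorem assumes a \emph{correlation device}: at every stage, the members of a team see fresh random bits that the other teams cannot see. Example 1 of \cite{tang} shows that equilibria can fail to exist without it. The assumption is demanding, since the bits must be distributed in advance or sent over the links whose limitations motivate the model. Meanwhile, the compression in \cite{tang} discards a stream of old states. These states are known to the whole team and partly hidden from everyone else. A team that remembers more should therefore need less from its device.

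Three difficulties arise in making this precise. First, an equilibrium rests on exact indifference, so nearly uniform bits extracted from old states do not suffice. Second, the states are controlled by all teams and leak through actions. The supply of secret randomness can thus depend on the opponents' deviations and on the team's private state, and it need not obey a law of large numbers. Third, randomness that is produced now and used later has to be stored.

Our goals are (i) to determine the tradeoff between secret bits and private memory for exact equilibria, and (ii) to identify the systems for which a bounded number of secret bits is enough, whatever the horizon and the rewards.

\subsection{Related Literature}

The coordinator's view of a team, and finite private statistics under delayed sharing, come from \cite{nmt11,nmt13}. They were carried over to games in \cite{tang,tst}, where randomization is free. The need for common randomness within a team appears in \cite{ab}. Recent work studies teams with no shared randomness \cite{alone}, or with random sources seen by subsets of the members \cite{dicey}.

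Limited randomness has been studied mainly in repeated games. Neyman and Okada \cite{no} and Gossner and Vieille \cite{gv} found the long-run value for a player with bounded entropy. Hub\'a\v{c}ek, Naor and Ullman \cite{hnu} showed that a class of repeated games, which includes zero-sum games, needs an amount of randomness linear in the horizon. Cuff \cite{cuff} related the cost of coordinating a team to Wyner's common information \cite{wyner}.

The closest work is by Gossner and Tomala \cite{gt}. They showed that a team in a repeated zero-sum game can turn its imperfectly observed actions into secret correlation, and they characterized the long-run max-min value through an entropy balance. The deficit defined below is a pathwise version of their balance. Valizadeh and Gohari \cite{vg1,vg2} extended the results of \cite{gv,gt} by hashing, and obtained convergence rates for a leaked i.i.d. source. The constructions in \cite{gv,gt,vg1,vg2} simulate i.i.d. play approximately over long blocks and do not restrict memory. We treat controlled hidden states and general rewards, implement strategies exactly, and account for memory.

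Several ingredients of our proof have known antecedents. Using private information in place of a coin is the idea of purification \cite{dww}. Recovering randomness that a sample did not expose is the idea of bits-back coding \cite{fh} and of randomness recycling \cite{ds}. We use the exact sampler of Knuth and Yao \cite{ky}. The functional in our main theorem is a variant of the upward truncated variation of \L ochowski \cite{loch}.

\subsection{Contribution}

\begin{itemize}
\item We characterize the expected number of secret bits, and the private memory, needed to implement any team strategy exactly. The bounds match up to $O(\log T)$ bits in each resource, for fixed delay and team alphabets (Theorem \ref{thm:main}).
\item For time-invariant team dynamics we give a threshold. Below it, $O(1)$ expected secret bits suffice in every game. Above it, some games need $\Omega(T)$ bits from a team without private coins (Theorem \ref{thm:threshold}).
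\item With private coins, we obtain explicit answers for publicly revealed states and for i.i.d. states (Theorem \ref{thm:coins}). We also solve an example at its threshold, where the cost with $m$ bits of memory is $\Theta(\sqrt T+T/m)$ once $m$ exceeds a multiple of $\log T$ (Proposition \ref{prop:example}).
\end{itemize}

\subsection{Organization}

Section \ref{sec:model} gives the model. Section \ref{sec:deficit} defines the deficit and states the main theorem. Section \ref{sec:threshold} presents the threshold, and Section \ref{sec:add} the explicit cases. Sections \ref{sec:disc} and \ref{sec:concl} contain a discussion and open questions. The proofs are in the Appendix.

\subsection{Notation}

Superscripts refer to teams and agents, and subscripts to time. Bold letters collect the variables of all teams. When one team is under discussion we drop its superscript and write $\sigma$ for a strategy profile of the other teams. Logarithms have base 2, $\Ent$ is entropy, $\mathsf I$ is mutual information, and $a^+=\max\{a,0\}$.

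\section{PROBLEM FORMULATION}\label{sec:model}

\subsection{System Model and Information Structure}

There are finitely many teams, and the stages are $t=1,\dots,T$. Member $j$ of team $i$ has a state $X_t^{i,j}$ and takes an action $U_t^{i,j}$. Team $i$ has state $X_t^i=(X_t^{i,j})_j\in\mathcal X^i$, action $U_t^i=(U_t^{i,j})_j\in\mathcal U^i$, and public observation $Y_t^i\in\mathcal Y^i$. All these sets are finite. The initial states are independent, with laws $P_0^i$. After the actions at time $t$,
\[
Y_t^i\sim Q_t^i(\cdot\mid X_t^i,\bU_t),\qquad X_{t+1}^i\sim P_t^i(\cdot\mid X_t^i,\bU_t,\bY_t),
\]
with independent noises. The model of \cite{tang} is the case in which $P_t^i$ does not depend on $\bY_t$. Variables with a nonpositive time index are constants.

Everyone knows the public history $H_t=(\bU_{1:t-1},\bY_{1:t-1})$. Teammates share their states with a delay $d\ge1$, so all members of team $i$ know $X^i_{1:t-d}$. The \emph{hidden information} of the team is $Z_t^i=X^i_{t-d+1:t}$, and member $j$ knows her component $Z_t^{i,j}$. We call $O_t^i=(U_t^i,Y_t^i)\in\mathcal O^i$ the \emph{output} of team $i$.

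\subsection{Strategies and Their Cost}

A \emph{prescription} $\gamma$ gives each member $j$ a distribution $\gamma^j(\cdot\mid z^j)$ over her actions. The members sample independently with private coins, so the team's action has law $\gamma(u\mid z)=\prod_j\gamma^j(u^j\mid z^j)$. A prescription is \emph{pure} if all these distributions are point masses.

The device of a team is a \emph{tape} $\Omega$ of independent fair bits, seen by that team only. A \emph{strategy} $g$ selects prescriptions $\Gamma_t=g_t(\Omega,H_t,X_{1:t-d})$ by Borel maps. The mixed strategies of \cite{tang} are the strategies with pure prescriptions.

\begin{defn}[Machine]
An \emph{$m$-bit machine}, $m\in[0,\infty]$, is a strategy of the following form. It has a register $M_t$ with at most $2^m$ values, and $M_0$ is constant. At time $t$, given $(H_t,M_{t-1},X_{t-d})$, it reads new tape bits one at a time and stops after finitely many, almost surely. It then sets $(M_t,\Gamma_t)$ as a function of these data. Let $K_t$ be the number of bits read through time $t$, and let $K=K_T$. The \emph{key cost} of the machine is $\sup_\sigma\E^{g,\sigma}[K]$.
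\end{defn}

Every member can run her own copy of the machine. As with the private information compression of \cite{tang}, the public history and a member's last $d$ states are not charged to memory.

\subsection{Reward Functions and Solution Concept}

Team $i$ has payoff $\E\sum_t r_t^i(\bX_t,\bU_t)$. A profile is an \emph{$\varepsilon$-Team Nash Equilibrium} ($\varepsilon$-TNE) if no team gains more than $\varepsilon$ by changing its strategy. A TNE is a $0$-TNE. Deviations are never limited in memory or randomness. A TNE exists by Nash's theorem.

\begin{defn}[Equivalence]
Two strategies of a team are \emph{equivalent} if, for every $\sigma$ and $t$, they induce the same law of $(H_t,\bX_t,\bU_t)$.
\end{defn}

Replacing a strategy by an equivalent one changes no team's payoff, whatever the other teams do. Hence, if the teams in a TNE switch to equivalent strategies, the result is a TNE with the same payoffs. This is what we mean by exact implementation. Every strategy is equivalent to one with pure prescriptions, because the private coins can be drawn from the tape.

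\subsection{A Motivating Example}

\begin{example}\label{ex}
Team $A$ has two members with binary actions $U_t^1,U_t^2$. Their states are independent i.i.d. sequences: $X_t^1$ has a law $p$ with entropy $h$, and $X_t^2$ is a fair bit. There are no public observations. A single opponent $B$ chooses a bit $U_t^B$ and pays team $A$ one unit if
\[
U_t^1\oplus U_t^2=X_t^2\quad\text{and}\quad U_t^1\ne U_t^B .
\]
\end{example}

The value is $T/2$. The team attains it by taking $U_t^1$ from the tape, at a cost of $T$ bits. The state $X^1_t$ is irrelevant to payoffs, so this strategy ignores it. We will see that if $h>1$, the team can guarantee exactly $T/2$ with a key cost that is bounded in $T$.

\section{THE DEFICIT OF A STRATEGY}\label{sec:deficit}

\subsection{Preliminary Results}

Fix a team and a strategy. For a tape $\omega$, a public history $h_t$ and states $x_{1:t}$, with $t\le T+1$, define
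\begin{equation}\label{eq:f}
f_t(\omega,h_t,x_{1:t})=P_0(x_1)\prod_{s<t}\gamma_s(u_s\mid z_s)\,Q_s(y_s\mid x_s,\mathbf u_s)\,P_s(x_{s+1}\mid x_s,\mathbf u_s,\mathbf y_s),
\end{equation}
where $\gamma_s=g_s(\omega,h_s,x_{1:s-d})$. If $E$ is an event concerning $(\Omega,X_{1:t})$, its \emph{weight} at $h_t$ is $\int\sum_{x_{1:t}}f_t\mathbf 1_E\,d\omega$. Let $q_t(h_t)$ be the total weight. Weights do not depend on $\sigma$.

The next two lemmas are forms of the conditional independence and sufficiency results of \cite{tang}.

\begin{lemma}\label{lem:product}
Under any profile, $\Pr(H_t=h_t)=\prod_iq_t^i(h_t)$. Given $H_t$, the pairs $(\Omega^i,X^i_{1:t})$ are independent, and conditional probabilities for team $i$ are weights divided by $q_t^i$. The ratio $q^i_{t+1}/q^i_t$ is the conditional probability of $O^i_t$ given $H_t$ and the other teams' actions at time $t$.
\end{lemma}

Let $S_t=(X_{t-2d+1:t-d},\Gamma_{t-d+1:t-1})$. A \emph{label} is a process $\Lambda_t$ such that $\Lambda_1$ is constant, $\Lambda_t$ determines $S_t$, and $\Lambda_{t+1}$ is a fixed function of $(H_{t+1},\Lambda_t,\Gamma_t,X_{t-d+1})$. The process $S_t$ is itself a label.

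\begin{lemma}\label{lem:label}
Consider a label and two strategies that use finitely many prescriptions. If they have the same conditional law of $\Gamma_s$ given $(H_s,\Lambda_s)$ for all $s<t$, then they give the same weights to the values of $\Lambda_t$. If this holds for all $s$, then they are equivalent, and they induce the same law of $(H_{t+1},\Lambda_t,\Gamma_t,X_{t-d+1})$ for all $t$ and $\sigma$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:prelim} for both lemmas.
\end{proof}

\subsection{The Deficit and Its Truncated Variation}

\begin{defn}[Deficit]
Let $L_t=-\log q_t(H_t)$ and $F_t=-\log f_t(\Omega,H_t,X_{1:t})$. The \emph{deficit} of the strategy is $D_t=L_t-F_t$, with $D_0=0$.
\end{defn}

The term $L_t$ measures how surprising the team's outputs have been to an outsider. The term $F_t$ measures the randomness that the team has received from system noise and private coins. The tape makes no contribution to $F_t$.

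For $m\in[0,\infty]$ define
\begin{equation}\label{eq:psi}
\Psi_m(D)=\max\Big\{D_{t_0}+\sum_{l=1}^n\big(D_{t_l}-D_{s_l}-m\big)\Big\},
\end{equation}
where the maximum is over $n\ge0$ and $0\le t_0\le s_1<t_1\le\dots\le s_n<t_n\le T$. In particular, $\Psi_\infty(D)=\max_tD_t$.

To interpret \eqref{eq:psi}, think of a reservoir of capacity $m$ that starts empty, is filled by $F$, and is drained by $L$. An initial rise of $D$ must be covered from outside in full. A later rise must be covered to the extent that it exceeds $m$.

\subsection{The Cost of Exact Implementation}

\begin{thm}\label{thm:main}
There is a constant $c$, depending only on $d$ and on the state and action sets of the team's members, such that the following holds with $\ell_t=c\log(t+2)$, for all $T$ and all $m\in[0,\infty]$.
\begin{itemize}
\item[(a)] Every $m$-bit machine $g$ satisfies, for every $\sigma$,
\[
\E^{g,\sigma}[K]\ \ge\ \E^{g,\sigma}\big[\Psi_{m+\ell_T}(D)\big]-1 .
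\]
\item[(b)] Every strategy $g$, with deficit $D$, is equivalent to an $(m+\ell_T)$-bit machine $\hat g$ such that, for every $\sigma$,
\[
\E^{\hat g,\sigma}[K]\ \le\ \E^{g,\sigma}\big[\Psi^*_m(D)\big]\ \le\ \E^{g,\sigma}\big[\Psi_m(D)\big]+\ell_T .
\]
Here $\Psi_m^*$ is \eqref{eq:psi} with $D_{t_0}$ replaced by $D_{t_0}+\ell_{t_0}$. If $g$ has pure prescriptions, so does $\hat g$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendices \ref{app:converse} and \ref{app:direct}.
\end{proof}

The machine in part (b) groups the team's private histories into cells that have small probability given the public history. Different cells receive different prescriptions, so to an outsider the prescription looks random. A counter bounds the size of the current cell. The tape is read only when that bound becomes too large, or when one cell must be divided between prescriptions to obtain the exact probabilities.

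\begin{cor}\label{cor:main}
Fix a TNE and a team. Let $k(m)$ be the infimum of the key costs of $m$-bit machines equivalent to the team's strategy. Let $\psi(m)$ be the infimum of $\sup_\sigma\E[\Psi_m(D)]$ over all strategies equivalent to it. Then, for $m\ge\ell_T$,
\[
\psi(m+\ell_T)-1\ \le\ k(m)\ \le\ \psi(m-\ell_T)+\ell_T .
\]
All teams can adopt such machines at once, and the result is a TNE with the same payoffs.
\end{cor}

\begin{proof}
Apply part (a) to each equivalent machine and part (b) to each equivalent strategy.
\end{proof}

\section{A THRESHOLD FOR BOUNDED RANDOMNESS}\label{sec:threshold}

We now ask which teams can manage with a bounded key cost in every game. A team has a \emph{time-invariant plant} if its kernels have the form $Q(y\mid x,u,v)$ and $P(x'\mid x,u,v,y)$ at all times. Here $u$ is the team's own action, and the \emph{input} $v$, which lies in a fixed finite set, is a function of the other teams' current actions. The plant consists of these kernels, their alphabets, the initial law and the delay. The other teams and all rewards are arbitrary.

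Let $\eta(x,u,v)$ be the entropy of $(Y_t,X_{t+1})$ given $(x,u,v)$. Call a state \emph{reachable} if it has positive probability at some time under some sequence of actions and inputs. Define
\begin{equation}\label{eq:kappa}
\kappa_n=\max\Big\{\Ent(O_{1:n})-\sum_{t=1}^n\E\,\eta(X_t,U_t,V_t)\Big\},\qquad \kappa=\lim_{n\to\infty}\frac{\kappa_n}{n}.
\end{equation}
The maximum is over reachable deterministic initial states, strategies with pure prescriptions, and deterministic input rules $V_t=v_t(O_{1:t-1})$. Thus $\kappa$ is the largest rate at which the plant can emit more entropy than it generates.

\begin{thm}\label{thm:threshold}
For every time-invariant plant the limit $\kappa$ exists, and the following holds.
\begin{itemize}
\item[(a)] Let $R\ge0$ and $R>\kappa$. There is a constant $c_R$, depending only on $R$ and the plant, with the following property. In every game, every strategy of a team with this plant is equivalent to a machine with pure prescriptions, $c_R\log(T+2)$ bits of memory, and key cost at most $RT+c_R$. In particular, if $\kappa<0$ the key cost is bounded in $T$.
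\item[(b)] Let $\kappa>0$. There is an $\varepsilon>0$ such that, for every large $T$, some two-team zero-sum game with stage rewards in $[-1,1]$ has the following property. The first team has this plant, and every machine with pure prescriptions that it uses in an $\varepsilon T$-TNE has key cost at least $\varepsilon T$, whatever its memory. The opponent's state set may depend on $T$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendices \ref{app:sub} and \ref{app:super}.
\end{proof}

\begin{cor}\label{cor:bounded}
Suppose that every team has a time-invariant plant with $\kappa<0$. Then, for all rewards and horizons, every TNE payoff vector is attained by an exact TNE in which each team has key cost $O(1)$, uses $O(\log T)$ bits of memory, and uses no private coins. The constants depend only on the plants.
\end{cor}

The condition is often easy to check. We always have $\kappa\le\log|\mathcal O|-\min\eta$. If there are no public observations and the state is an uncontrolled irreducible Markov chain, then $\kappa$ equals $\log|\mathcal U|$ minus the entropy rate of the chain. In Example \ref{ex} this gives $\kappa=1-h$.

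\section{ADDITIONAL RESULTS}\label{sec:add}

\subsection{Explicit Costs with Private Coins}

Private coins raise $F_t$, so they can lower the key cost. We can optimize their use explicitly in two cases. Following \cite{tang}, call a team \emph{public} if $X_t$ is determined by $(\bU_t,Y_t)$. For a public team, and also for a team with i.i.d. states, the law $\pi_t$ of $X_t$ given the entire past depends only on $H_t$. A strategy then determines the channels $p_t(u\mid x)=\Pr(U_t=u\mid H_t,X_t=x)$.

A \emph{one-step prescription} has the form $\prod_j\gamma^j(u^j\mid x^j)$. For a channel $p$ that is a mixture of one-step prescriptions, let
\[
\mathsf C(\pi,p)=\min\mathsf I(\Gamma;U\mid X).
\]
The minimum is over random one-step prescriptions $\Gamma$ with mean $p$, independent of $X\sim\pi$, and $U\sim\Gamma(\cdot\mid X)$. By Carath\'eodory's theorem it is attained with finite support. For two members and a trivial state, $\mathsf C$ is Wyner's common information.

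\begin{thm}\label{thm:coins}
Allow private coins.
\begin{itemize}
\item[(a)] Let $g$ be a strategy of a public team. Every machine equivalent to $g$ satisfies $\E[K]\ge\E\sum_t\mathsf C(\pi_t,p_t)$ for every $\sigma$. Some equivalent machine, with unrestricted memory, satisfies $\E[K]\le\E\sum_t\mathsf C(\pi_t,p_t)+O(\sqrt T)$ for every $\sigma$. The constant depends only on $d$ and the team's alphabets.
\item[(b)] For a time-invariant plant whose states are i.i.d. with law $\pi$, let
\[
\kappa^\circ=\sup_{p,v}\big\{\mathsf C(\pi,p)-\Ent(X\mid U,Y)\big\},
\]
where $(X,U,Y)$ has law $\pi(x)p(u\mid x)Q(y\mid x,u,v)$. If $R\ge0$ and $R>\kappa^\circ$, every strategy is equivalent to a machine with $O(\log T)$ bits of memory and key cost at most $RT+O(1)$. If $R<\kappa^\circ$, there is a zero-sum game in which every machine that the team uses in a TNE has key cost at least $RT$.
\end{itemize}
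\end{thm}

\begin{proof}
See Appendix \ref{app:coins}.
\end{proof}

Part (a) attains Wyner's rate with no approximation error. For two parties who never see each other's outputs, exact generation can require a strictly larger rate \cite{kle,yt}. Here the members do see the outputs, and this lets them recover the part of the key that was not exposed.

\subsection{Behavior at the Threshold}

\begin{prop}\label{prop:example}
In Example \ref{ex}, fix $d$ and $p$. Let $k^*(T,m)$ be the infimum of the key costs of $m$-bit machines, with private coins allowed, that team $A$ uses in some TNE. There is a constant $c'$ such that, as $T\to\infty$, uniformly in $m\ge c'\log(T+2)$,
\[
k^*(T,m)=\begin{cases}
O(1)&\text{if }h>1,\\
\Theta(\sqrt T+T/m)&\text{if }h=1\text{ and }p\text{ is not uniform on its support},\\
(1-h)T+O(\log T)&\text{if }h<1.
\end{cases}
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:example}.
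\end{proof}

In the middle case, the product of key cost and memory is of order $T$ throughout the range $c'\log(T+2)\le m\le\sqrt T$.

\section{DISCUSSION}\label{sec:disc}

\subsection{The Role of Delayed Sharing}

In Example \ref{ex}, shared states have no value to a team with a free device. With a limited device they are essential. To see this, remove the sharing by taking $d\ge T$. By \eqref{eq:f}, the two members' states are then independent given $(\Omega,H_t)$. Under an optimal strategy, $U_t^1$ and $U_t^2\oplus X_t^2$ are equal, and they are conditionally independent. Hence they are determined by $H_t$ and the bits read so far. For fixed $X^2_{1:T}$ and fixed actions of $B$, the machine therefore samples the uniform string $U^1_{1:T}$ from the tape, which takes at least $T$ bits on average \cite{ky}. When $h>1$, any fixed delay, however long, reduces this cost to $O(1)$.

\subsection{Keys of Fixed Length}

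Our machines may occasionally read many bits, so exact implementation assumes that the device remains available. It can be removed at a small loss. Suppose that there are $I$ teams, that the rewards lie in $[0,1]$, and that each machine in Corollary \ref{cor:bounded} has key cost at most $k$. Give each team $\lceil k/\delta\rceil$ secret bits before the game, and let it play a fixed action if they run out. By Markov's inequality, this changes the play with probability at most $I\delta$, also under a unilateral deviation. The result is a $2I\delta T$-TNE whose key length does not depend on $T$.

\subsection{Limitations}

We have not bounded computation. The tables that define a machine are indexed by the public history and can be exponentially large. Corollary \ref{cor:main} leaves an optimization over equivalent strategies, which we have solved only in the cases of Section \ref{sec:add}. Theorem \ref{thm:threshold}(b) does not extend to private coins in general, since a one-member team with a coin needs no key.

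\section{CONCLUSION AND FUTURE WORK}\label{sec:concl}

In games among teams with delayed sharing, private information that is irrelevant to payoffs can do the work of a correlation device. The deficit determines how much it can do, and how much memory this takes, up to logarithmic terms. When $\kappa<0$ for every team, exact equilibria need only a bounded expected number of secret bits.

Three questions remain: (i) finding the threshold for general plants when private coins are allowed; (ii) compressing the public history together with the private one; and (iii) treating teams whose states are correlated given the public history.

\appendix

We use three facts repeatedly.
\begin{itemize}
\item[(F1)] If $W$ has at most $n$ values and $\mu$ is its law, possibly conditional, then $\E[1/\mu(W)]\le n$.
\item[(F2)] For $\theta>0$ and real $a$, we have $a^+\le2^{\theta a}/(\theta\ln2)$.
\item[(F3)] Any distribution on $n$ points can be sampled exactly from fair bits, with at most $\log n+2$ bits read on average \cite{ky}.
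\end{itemize}

\subsection{Proof of Lemmas \ref{lem:product} and \ref{lem:label}}\label{app:prelim}

By the chain rule, the joint density of all tapes, $H_t$ and $\bX_{1:t}$ is $\prod_if_t^i$. This gives the first two claims of Lemma \ref{lem:product}. Summing $f_{t+1}$ over $x_{t+1}$ gives $f_t\,\gamma_t(u_t\mid z_t)\,Q_t(y_t\mid x_t,\mathbf u_t)$. Together with conditional independence, this gives the third claim.

For Lemma \ref{lem:label}, let $\bar f_t=\sum_{z_t}f_t$ and $\mu_t=f_t/\bar f_t$. Then $\mu_t$ is the law of $Z_t$ given $(\Omega,H_t,X_{1:t-d})$. The factors of \eqref{eq:f} that involve $z_t$ are the factor that generates $x_{t-d+1}$ and the factors with $s\ge t-d+1$; for $t\le d$ they include $P_0$. Apart from $z_t$, they depend only on $(H_t,S_t)$. So $\mu_t$ is a function of $(H_t,S_t)$ that does not depend on the strategy. It follows that
\begin{equation}\label{eq:mult}
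\frac{\bar f_{t+1}}{\bar f_t}=\sum_{z_t:\ x_{t-d+1}=X_{t-d+1}}\mu_t(z_t)\,\Gamma_t(U_t\mid z_t)\,Q_t(Y_t\mid x_t,\bU_t)
\end{equation}
is a strategy-independent function of $(H_{t+1},S_t,\Gamma_t,X_{t-d+1})$.

Thus the weights of $(\Lambda_t,\Gamma_t)$ at $h_t$ determine those of $(\Lambda_t,\Gamma_t,X_{t-d+1})$ at $h_{t+1}$, and hence those of $\Lambda_{t+1}$. Through $\mu_t$, they also determine $q_t(h_t)\Pr(x_t,u_t\mid h_t)$. Induction on $t$ and Lemma \ref{lem:product} complete the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{app:converse}

Consider a realized play. Every tape that begins with the $K_{t-1}$ bits actually read produces the same prescriptions before time $t$ along this play. Hence $q_t(H_t)\ge2^{-K_{t-1}}2^{-F_t}$, that is,
\begin{equation}\label{eq:DK}
D_t\le K_{t-1},\qquad 1\le t\le T+1.
\end{equation}

Now let $1\le s<t$. Put $\Xi_s=(M_{s-1},X_{s-d:s})$ and $I_s=-\log\Pr(\Xi_s\mid H_s)$. The private histories with the realized value of $\Xi_s$ have weight $2^{-I_s}q_s(H_s)$. Extend each of them by the bits, states and public outcomes realized from time $s$ to time $t$. The machine makes the same choices on all these extensions, and its unread bits are fair. Therefore
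\[
q_t(H_t)\ge 2^{-I_s}q_s(H_s)\,2^{-(K_{t-1}-K_{s-1})}\,2^{-(F_t-F_s)},
\]
which means that $D_t-D_s\le K_{t-1}-K_{s-1}+I_s$. Sum this bound and \eqref{eq:DK} over the non-overlapping intervals in \eqref{eq:psi}. For finite $m$ we obtain
\[
\Psi_{m+\ell_T}(D)\le K+\sum_{s=1}^T(I_s-m-\ell_T)^+ .
\]
By (F1), $\E\,2^{I_s}\le2^m|\mathcal X|^{d+1}$. By (F2), the last sum has mean at most $T|\mathcal X|^{d+1}2^{-\ell_T}/\ln2$, which is at most $1$ if $c$ is large. For $m=\infty$, \eqref{eq:DK} suffices. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{app:direct}

All constants in this proof depend only on $d$ and the members' state and action sets. The construction does not depend on $\sigma$, and the estimates hold for every $\sigma$.

\textbf{Step 1: Finitely many prescriptions.} Let $\mathcal G_t$ be the set of prescriptions in which every $\gamma^j(u^j\mid z^j)$ is a multiple of $t^{-2}$. Its size is at most $(t+1)^{O(1)}$.

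A probability vector $a$ can be rounded at random to this grid as follows. Cut $[0,1)$ into intervals of lengths $a(u)$, and shift the lattice $t^{-2}\mathbb Z$ uniformly. Let $\tilde a(u)$ be $t^{-2}$ times the number of lattice points in the interval of $u$. Then $\E\tilde a=a$ and $\tilde a\le a+t^{-2}$. Zero entries and point masses are preserved.

Let $\tilde g$ compute $\Gamma_t$ as $g$ does, round each distribution $\Gamma_t^j(\cdot\mid z^j)$ independently using a separate part of the tape, and play the result $\tilde\Gamma_t\in\mathcal G_t$. The rounding is unbiased and does not affect later choices of $g$. So the states, the public history and the unrounded prescriptions have the same joint law as under $g$. In particular, $q_t$ is unchanged, and we may regard the deficit $D$ of $g$ as a process defined under $\tilde g$.

Let $\tilde f_t$ be \eqref{eq:f} for $\tilde g$, and let $\tilde F_t=-\log\tilde f_t$. Then
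\[
2^{F_t-\tilde F_t}=\prod_{s<t}\frac{\tilde\Gamma_s(U_s\mid Z_s)}{\Gamma_s(U_s\mid Z_s)} .
\]
Rounding at time $s$ satisfies $\E[\tilde a(u)^2]\le a(u)(a(u)+s^{-2})$. Hence factor $s$ has conditional mean at most $\prod_j(1+|\mathcal U^j|s^{-2})$, where $\mathcal U^j$ is the action set of member $j$. Its reciprocal has conditional mean at most $1$. It follows that $\E\,2^{|F_t-\tilde F_t|}=O(1)$.

Now let $\bar f_t=\sum_{z_t}\tilde f_t$ and $\bar D_t=L_t+\log\bar f_t$, so that $\bar D_1=0$. Every member knows $\bar D_t$ at time $t$. We have $\bar f_t/\tilde f_t\ge1$, and $\E[\bar f_t/\tilde f_t]\le|\mathcal X|^d$ by (F1). The Cauchy--Schwarz inequality gives $\E\,2^{|\bar D_t-D_t|/2}=O(1)$. By (F2), the errors $e_t=(|\bar D_t-D_t|-4\log(t+1))^+$ satisfy
\begin{equation}\label{eq:err}
\sum_t\E[e_t]=O\Big(\sum_t(t+1)^{-2}\Big)=O(1).
\end{equation}

\textbf{Step 2: A counter.} Let $b_t=c_1\log(t+1)$, with $c_1>0$ chosen in Step 4. Let $\bar b=m+b_T+8\log(T+1)+2$. Starting from $C_1^-=0$, define
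\begin{equation}\label{eq:counter}
N_t=\lceil(b_t-C_t^-)^+\rceil,\qquad C_t=C_t^-+N_t,\qquad
C_{t+1}^-=\big\lfloor\min\{\bar b,\ C_t-(\bar D_{t+1}-\bar D_t)\}\big\rfloor_{t+1},
\end{equation}
where $\lfloor\cdot\rfloor_t$ rounds down to a multiple of $t^{-2}$. Thus $C_t$ is a multiple of $t^{-2}$ in $[b_t,\bar b]$. We call $N_t$ the \emph{refill} at time $t$.

To bound the total refill, divide time into epochs. An epoch begins at time $1$, and at each time $s\ge2$ for which the minimum that defines $C_s^-$ equals $\bar b$. Suppose that an epoch begins at $s$ and has its last positive refill at $t$. Then
\[
b_t+1>C_t\ge C_s^-+\sum_{k=s}^tN_k-(\bar D_t-\bar D_s)-\sum_{k=s+1}^tk^{-2}.
\]
Recall that $\sum_{k\ge2}k^{-2}<1$. The total refill in the first epoch is therefore at most
\[
\bar D_t+b_t+2\le D_t+(c_1+4)\log(t+1)+2+e_t .
\]
In a later epoch, $C_s^-\ge\bar b-s^{-2}\ge b_s$, so $t>s$. The total refill in that epoch is at most
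\[
\bar D_t-\bar D_s-\bar b+b_T+2\le D_t-D_s-m+e_s+e_t .
\]
Summing over epochs and using \eqref{eq:err}, we obtain, for $c$ large enough,
\begin{equation}\label{eq:refill}
\E^{\tilde g,\sigma}\sum_tN_t\le\E^{g,\sigma}[\Psi_m^*(D)]-1 .
\end{equation}

\textbf{Step 3: The machine.} Define $S_t$ with the rounded prescriptions. By \eqref{eq:mult}, the increment $\bar D_{t+1}-\bar D_t$ is a fixed function of $(H_{t+1},S_t,\tilde\Gamma_t,X_{t-d+1})$. Hence $\Lambda_t=(S_t,C_t)$ is a label, and $N_{t+1}$ is a fixed function of $(H_{t+1},\Lambda_t,\tilde\Gamma_t,X_{t-d+1})$. Under $\tilde g$, let $w_t(h,\lambda)$ be the weight of $\{\Lambda_t=\lambda\}$ at $h$, and let $\rho_t(\cdot\mid h,\lambda)$ be the conditional law of $\tilde\Gamma_t$.

The machine updates its own label by the same functions. We construct it by induction on $t$. For each $h$ with $q_t(h)>0$, the machine's private histories of positive weight are partitioned into finitely many \emph{cells}. Each cell has one label and one prescription, and the register $M_t$ is the index of the current cell. We maintain two properties.
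\begin{itemize}
\item[(P1)] The cells with label $\lambda$ and prescription $\gamma$ have total weight $w_t(h,\lambda)\rho_t(\gamma\mid h,\lambda)$.
\item[(P2)] A cell with counter $C$ has weight at most $2^{-C}q_t(h)$.
\end{itemize}
The cells at time $t$ are obtained by four operations.

\emph{Observe.} At $t=1$ there is one cell, of weight $1$. At $t>1$, split each old cell according to $X_{t-d}$. By \eqref{eq:mult}, each part has the old weight multiplied by $2^{\bar D_t-\bar D_{t-1}}q_t/q_{t-1}$. By (P2) and \eqref{eq:counter}, its weight is at most $2^{-C_t^-}q_t(h)$.

\emph{Refill.} Read $N_t$ tape bits, which splits the cell into $2^{N_t}$ cells of equal weight. Now (P2) holds. By (P1) at earlier times and Lemma \ref{lem:label}, the cells with label $\lambda$ have total weight $w_t(h,\lambda)$.

\emph{Merge.} While two cells with the same label have combined weight at most $2^{-C}q_t(h)$, merge them, following a fixed order. This preserves (P2).

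\emph{Assign.} For each label $\lambda$, lay its cells end to end on an interval of length $w_t(h,\lambda)$. Cut the same interval into pieces of lengths $w_t(h,\lambda)\rho_t(\gamma\mid h,\lambda)$, one for each $\gamma\in\mathcal G_t$. A cell that lies within one piece receives the prescription of that piece. At most $|\mathcal G_t|-1$ cells of this label are cut. If the current cell is one of them, use (F3) to select one of its parts, with probability proportional to length. Each part becomes a cell. Now (P1) holds exactly, and (P2) still holds.

The lists of cells depend only on $(t,h)$. Moving to the next cell requires only $(H_t,M_{t-1},X_{t-d})$ and new tape bits. So this defines a machine $\hat g$; on histories of weight zero it plays a fixed pure prescription. By (P1) and Lemma \ref{lem:label}, $\hat g$ is equivalent to $\tilde g$, and hence to $g$. Its prescriptions are pure if those of $g$ are.

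\textbf{Step 4: Bits and memory.} By Lemma \ref{lem:label}, each $N_t$ has the same law under $\hat g$ as under $\tilde g$. So \eqref{eq:refill} bounds the expected number of bits read in refills.

Let $n_t\le(t+1)^{O(1)}$ be the number of values of $S_t$. By (P2), the probability given $H_t$ that the current cell is cut is at most
\[
n_t|\mathcal G_t|\sum_{C\in t^{-2}\mathbb Z,\ C\ge b_t}2^{-C}\le 2t^2n_t|\mathcal G_t|\,2^{-b_t}.
\]
A cut costs at most $\log|\mathcal G_t|+2$ bits on average. Choose $c_1$ so that the product of these two bounds is at most $(t+1)^{-2}$ for all $t$. Then all cuts together cost less than one bit in expectation. With \eqref{eq:refill}, this proves the bound on $\E[K]$.

Finally, let $m<\infty$. After merging, all cells of a given label, except at most one, have weight greater than $2^{-\bar b-1}q_t(h)$. There are at most $n_t(t^2\bar b+1)\le n_tt^22^{\bar b}$ labels. After cutting, the number of cells is thus at most
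\[
2^{\bar b+1}+n_tt^22^{\bar b}|\mathcal G_t|\le2^m(T+2)^{O(1)} .
\]
This is at most $2^{m+\ell_T}$ if $c$ is large. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:threshold}(a)}\label{app:sub}

We first show that $\kappa$ exists. We have
\[
\Ent(O_{1:n+k})\le\Ent(O_{1:n})+\log|\mathcal X|+\Ent(O_{n+1:n+k}\mid O_{1:n},X_{n+1}).
\]
Given $(O_{1:n},X_{n+1})$, the tape and the earlier states act as a secret seed that is independent of later noise. So the continuation is admissible in the definition of $\kappa_k$. Therefore $\kappa_n+\log|\mathcal X|$ is subadditive. Since $|\kappa_n|=O(n)$, the limit $\kappa$ exists and is finite, and
\begin{equation}\label{eq:fekete}
\kappa_n\ge n\kappa-\log|\mathcal X|\qquad\text{for all }n.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $R\ge0$ and $a,\theta,\beta>0$. Suppose that a strategy satisfies
\begin{equation}\label{eq:drift}
\E\,2^{\theta(D_t-D_s-R(t-s))}\le a\,2^{-\beta(t-s)}
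\end{equation}
for all $\sigma$ and all $1\le s\le t\le T$. Then it is equivalent to a machine with $O(\log(T+2))$ bits of memory and key cost at most $RT+O(1)$. Pure prescriptions are preserved, and the constants depend only on $a,\theta,\beta$ and $c$.
\end{lemma}

\begin{proof}
Since $D_1\le0=D_0$, \eqref{eq:drift} also holds for $s=0$, with a larger $a$. We have
\[
\Psi_m^*(D)\le RT+\sum_t(D_t-Rt+\ell_t)^++\sum_{s<t}\big(D_t-D_s-R(t-s)-m\big)^+ .
\]
By (F2), the first sum has mean $O(\sum_t(t+2)^{c\theta}2^{-\beta t})=O(1)$, and the second has mean $O(T2^{-\theta m})$. Apply Theorem \ref{thm:main}(b) with $m=\theta^{-1}\log T$.
\end{proof}

Take any strategy and pass to an equivalent one with pure prescriptions. By Lemma \ref{lem:label}, we may further assume that $\Gamma_t$ is drawn with fresh randomness from a law that depends only on $(H_t,S_t)$. We verify \eqref{eq:drift} for this strategy.

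Condition throughout on the initial states, noises, coins and tapes of the other teams. Then $H_t$ is a function of $O_{1:t-1}$, the input follows a deterministic rule, and $q_t(H_t)$ is the probability of $O_{1:t-1}$. Let $\Sigma_t=(S_t,Z_t)$. It has at most $c_0$ values, where $c_0$ depends only on the plant. The process $(H_t,\Sigma_t)$ is Markov with respect to the filtration $\mathcal F_t$ generated by $(H_t,X_{1:t},\Gamma_{1:t-1})$.

Choose $n$ with $\kappa_n+\log c_0\le Rn-1$. Divide $[s,t]$ by times $s=s_0<\dots<s_k=t$ into blocks of length $n$, the last of which may be shorter. Put $I=-\log\Pr(\Sigma_s\mid H_s)$ and
\[
W_b=-\log\Pr\big(O_{s_b:s_{b+1}-1},\Sigma_{s_{b+1}}\mid\mathcal F_{s_b}\big)-(F_{s_{b+1}}-F_{s_b})-R(s_{b+1}-s_b).
\]
The probability of the outputs is at least their joint probability with the realized $\Sigma_{s_0},\dots,\Sigma_{s_k}$. By the Markov property,
\[
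D_t-D_s-R(t-s)\le I+\sum_bW_b .
\]

Given $\mathcal F_{s_b}$, the play in a full block is admissible in \eqref{eq:kappa}. Since prescriptions are pure, the increment of $F$ has the same conditional mean as the sum of the terms $\eta$. Thus
\[
\E[W_b\mid\mathcal F_{s_b}]\le\kappa_n+\log c_0-Rn\le-1
\]
for full blocks. By (F1), $\E\,2^I\le c_0$, and $\E[2^{|W_b|}\mid\mathcal F_{s_b}]$ is bounded, for every block, by a constant that depends only on $n$, $R$ and the plant. A second-order expansion then gives a $\theta\in(0,1]$, with the same dependence, such that $\E[2^{\theta W_b}\mid\mathcal F_{s_b}]\le2^{-\theta/2}$ for full blocks. Successive conditioning yields \eqref{eq:drift} with $\beta=\theta/(2n)$. Lemma \ref{lem:drift} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:threshold}(b)}\label{app:super}

We build a game in which the team is paid its deficit. Note first that $|\mathcal U|\ge2$. Otherwise no tape is needed, and \eqref{eq:DK} gives $\kappa\le0$.

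Take a maximizer for $\kappa_T$, with initial state $x^*$, strategy $g^*$ and input rule $v^*$. Some fixed sequence of actions and inputs reaches $x^*$ at a time $\tau$ with probability at least $p_0>0$. As there are finitely many states, $p_0$ and a bound on $\tau$ can be chosen independently of $T$.

Choose $n_0$ with $2^{-n_0}\log|\mathcal O|\le\kappa/4$. Some string $\bar u\in\mathcal U^{n_0}$ has probability at most $2^{-n_0}$ of being played at stages $d+1,\dots,d+n_0$ of the maximizer. Let $t_1=\tau+d+n_0$. We say that the team \emph{withdraws} if it plays $\bar u$ at times $\tau+d,\dots,t_1-1$.

\textbf{The game.} Let $\delta=p_0\kappa/8$. Fix a finite set of strictly positive distributions on $\mathcal O$, called forecasts, such that every distribution has cross-entropy within $\delta$ of its entropy against some forecast. The opponent is one agent, whose state records the public history. At each stage he chooses an input and a forecast $\hat q_t$. The \emph{required} inputs are the fixed sequence before $\tau$, and $v^*$ applied to $O_{\tau:t-1}$ afterwards.

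If $t\ge t_1$ and the team has not withdrawn, its reward is
\[
-\sum_yQ(y\mid X_t,U_t,V_t)\log\hat q_t(U_t,y)-\eta(X_t,U_t,V_t).
\]
Otherwise its reward is $0$. There is one exception: from the first stage at which the opponent does not use the required input, the team receives the largest of all these values at every stage. The rewards are bounded independently of $T$.

\textbf{The value is linear in $T$.} Let the team play the fixed sequence and start $g^*$ at time $\tau$. At time $\tau+d$ all members learn whether $X_\tau=x^*$. If so, they continue with $g^*$. If not, they withdraw. Against this strategy the opponent loses nothing by using the required inputs.

If the team has not withdrawn, then $X_\tau=x^*$, and the play since $\tau$ is that of the maximizer. Cross-entropy is at least entropy. So each paid stage yields, given the public history, at least the conditional entropy of $O_t$ minus the conditional mean of $\eta$. Over all $T$ stages of the maximizer, these terms have total mean $\kappa_T$, and each is at most $\log|\mathcal O|$. Fewer than $t_1$ of its stages are unpaid, and it withdraws by accident with probability at most $2^{-n_0}$. By \eqref{eq:fekete}, for large $T$ the value is at least
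\[
p_0\big(\kappa_T-t_1\log|\mathcal O|-2^{-n_0}T\log|\mathcal O|\big)\ge p_0\kappa T/2 .
\]

\textbf{A machine earns little more than its key cost.} Fix a machine with pure prescriptions and key cost $k$. Let the opponent use the required inputs and choose the best forecast for the law $q_{t+1}/q_t$. Let $E$ be the event that the team does not withdraw, which is determined by $H_{t_1}$. By \eqref{eq:DK}, the team's payoff is at most
\[
\E[\mathbf 1_E(D_{T+1}-D_{t_1})]+\delta T\le k+\E[F_{t_1}]+\delta T=k+O(1)+\delta T .
\]
In a $(\delta T/2)$-TNE of a zero-sum game, each strategy guarantees the value up to $\delta T$. Hence $k\ge p_0\kappa T/4-O(1)$. Dividing the rewards by a constant proves the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:coins}}\label{app:coins}

Let $D_t'=D_t-\log\pi_t(X_t)$. Then $D_t'\ge D_t$ and $D_1'=0$. Summing over $x_{T+1}$ in the proof of \eqref{eq:DK} shows that $D'_{T+1}\le K$ for every machine. Also,
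\begin{equation}\label{eq:inc}
D'_{t+1}-D'_t=-\log\frac{q_{t+1}}{q_t}+\log\big[\pi_t(X_t)\,\Gamma_t(U_t\mid Z_t)\,Q_t(Y_t\mid X_t,\bU_t)\big].
\end{equation}

Substituting $X_{t-d+1:t-1}$ into $\Gamma_t$ gives a one-step prescription $\Gamma_t'$. Given $H_t$, it is independent of $X_t$ and has mean $p_t$. Given $H_t$ and the other teams' current actions, the mean of \eqref{eq:inc} is
\begin{align}
\Ent(U,Y)-\Ent(X)-\Ent(U\mid X,\Gamma')-\Ent(Y\mid X,U)
&=\mathsf I(\Gamma';U\mid X)-\Ent(X\mid U,Y)\notag\\
&\ge\mathsf C(\pi_t,p_t)-\Ent(X\mid U,Y).\label{eq:wyner}
\end{align}

Let $g'$ draw at each public history a fresh one-step prescription that attains $\mathsf C(\pi_t,p_t)$. It has the same channels $p_t$, so by induction on $t$ it is equivalent to the given strategy. Under $g'$, equality holds in \eqref{eq:wyner}. This remains true if we also condition on everything realized before $X_t$ is drawn. Under that conditioning, (F1) gives
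\begin{equation}\label{eq:moment}
\E\,2^{|D'_{t+1}-D'_t|}\le|\mathcal O|+|\mathcal X||\mathcal O| .
\end{equation}

(a) For a public team, $\Ent(X\mid U,Y)=0$. The lower bound follows from $K\ge D'_{T+1}$ and \eqref{eq:wyner}. Under $g'$, the process $D'_t$ is the nondecreasing sum $\sum_{s<t}\mathsf C(\pi_s,p_s)$ plus a martingale, whose increments have bounded variance by \eqref{eq:moment}. Doob's inequality gives
\[
\E\max_tD_t\le\E\sum_t\mathsf C(\pi_t,p_t)+O(\sqrt T).
\]
Apply Theorem \ref{thm:main}(b) to $g'$ with $m=\infty$.

(b) Let $R\ge0$ and $R>\kappa^\circ$. Under $g'$, the increments of $D_t'-Rt$ have conditional mean at most $\kappa^\circ-R<0$. Moreover, $|D'_t-D_t|$ is bounded by a constant. Together with \eqref{eq:moment}, this gives \eqref{eq:drift} as in Appendix \ref{app:sub}, and Lemma \ref{lem:drift} applies.

Now let $R<\kappa^\circ$, and choose $(p,v)$ with $\mathsf C(\pi,p)-\Ent(X\mid U,Y)>R$. Let the input always be $v$. The opponent chooses a pair $(x,u)$ and a sign, and pays the team
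\[
\pm\big(\mathbf 1\{X_t=x,U_t=u\}-\pi(x)p(u\mid x)\big).
\]
The value is $0$. An optimal strategy must have $p_t=p$, on the support of $\pi$, at every history with $q_t>0$. Otherwise, take an earliest history at which this fails. The opponent can reach it with positive probability at zero expected cost, gain strictly there, and lose nothing afterwards. Thus $K\ge D'_{T+1}$ and \eqref{eq:wyner} give $\E[K]\ge RT$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}

At any public history, $B$ can hold the expected stage reward to at most $1/2$. He can do strictly better unless $U_t^1$ is uniform and $U_t^1\oplus U_t^2=X_t^2$ almost surely. When both conditions hold, either action of $B$ yields exactly $1/2$. By the earliest-history argument above, a strategy is optimal exactly when both conditions hold at every history with $q_t>0$.

Given $H_t$, the action $U_t^1$ is independent of the fresh bit $X_t^2$. So $(U_t^1,U_t^2)$ is uniform, and $L_t=2(t-1)$. Given $(\Gamma_t,Z_t)$, the two actions are independent and have a fixed sum. They are therefore deterministic, and private coins contribute nothing to $F_t$. Thus, for every optimal strategy and every $\sigma$,
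\[
D_t=W_t-2\quad(t\ge1),\qquad W_t=\sum_{s\le t}\big(1+\log p(X_s^1)\big).
\]
Here $W$ is a random walk with bounded steps and drift $1-h$, and $\Psi_m(D)\le\Psi_m(W)$. For $m\ge2\ell_T$, Theorem \ref{thm:main} gives
\[
\E[\Psi_{2m}(D)]-1\le k^*(T,m)\le\E[\Psi_{m/2}(W)]+\ell_T .
\]

\emph{Case $h>1$.} This follows from Theorem \ref{thm:threshold}(a), since $\kappa=1-h<0$.

\emph{Case $h<1$.} Taking $t_0=T$ gives the lower bound. For the upper bound, regrouping the terms of \eqref{eq:psi} shows that, for $a\ge0$,
\[
\Psi_a(W)\le W_T+\sum_t(W_t-W_T)^++\sum_{t<s}(W_t-W_s-a)^+ .
\]
The drift is positive, so there are $\theta,\beta>0$ with $\E\,2^{\theta(W_t-W_s)}\le2^{-\beta(s-t)}$ for $t\le s$. By (F2), $\E[\Psi_a(W)]\le(1-h)T+O(1+T2^{-\theta a})$. This suffices if $c'$ is large.

\emph{Case $h=1$.} Now $W$ is a martingale whose steps have positive variance. So $\E[W_n^+]\ge c_2\sqrt n$ for some $c_2>0$, and taking $t_0=T$ gives a lower bound of order $\sqrt T$. Next let $n=\lceil(3m/c_2)^2\rceil$, so that $\E(W_n-2m)^+\ge m$. Divide $[1,T]$ into blocks of length $n$, and use in \eqref{eq:psi} those blocks on which $W$ rises by more than $2m$. This gives $\E[\Psi_{2m}(D)]\ge m\lfloor(T-1)/n\rfloor$. If $n\le T-1$, this is of order $T/m$. Otherwise $T/m=O(\sqrt T)$, and the first bound suffices.

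For the upper bound, fix $a>0$. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $W$ differs from $W_{\tau_k}$ by at least $a/2$. Put $J_k=W_{\tau_k}-W_{\tau_{k-1}}$. The process that equals $W_{\tau_k}$ on $[\tau_k,\tau_{k+1})$ stays within $a/2$ of $W$. Therefore
\[
\Psi_a(W)\le\max_tW_t+\sum_{k\ge1:\,\tau_k\le T}|J_k|\le\max_tW_t+\frac2a\sum_{k\ge1:\,\tau_k\le T}J_k^2 .
\]
By optional stopping, the last sum has mean at most $\E[W_T^2]=O(T)$. By Doob's inequality, $\E\max_tW_t=O(\sqrt T)$. Taking $a=m/2$ completes the proof. \hfill$\square$

\end{document}
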